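\documentclass[a4paper,12pt]{article}

\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),nosep}
\usepackage{titlesec}
\titleformat*{\section}{\sffamily\Large\bfseries}
\titleformat*{\subsection}{\sffamily\large\bfseries}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\dlt}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle{#1}\mid{#2}\rangle}
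\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\rec}{rec}

\title{\bfseries\sffamily On Weak Infeasibility and Duality Gaps in the Douglas-Rachford and Proximal-Point Algorithms for Semialgebraic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banjac and Lygeros showed that the differences of consecutive Douglas-Rachford and proximal-point iterates converge to certificates of strong infeasibility.
That limit reveals neither weak infeasibility nor a finite duality gap.
We consider finite-dimensional convex problems with semialgebraic data, which include all semidefinite programs, and prove that $\sqrt n$ times the norm of the $n$th difference always has a limit in $[0,+\infty]$.
If this limit is finite, then the primal and dual objective values of the iterates converge to numbers that lie between the two optimal values and differ by a fixed multiple of its square.
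If it is infinite, then the problem or its dual is infeasible.
Whenever it is nonzero, the differences converge in direction, and for the Douglas-Rachford algorithm this can fail at every slower rational rate of divergence.
As a consequence, the objective values converge to the optimum on every feasible semialgebraic problem with no duality gap, even if no solution exists.
For a strongly convex quadratic objective and semialgebraic constraints, the differences detect weak as well as strong infeasibility.
\end{abstract}

\section{Introduction}\label{sec:intro}
Solvers based on the Douglas-Rachford algorithm are routinely applied to problems that are not known to have a primal-dual solution.
If there is none, then the iterates $w_n$ diverge, but their differences $\dlt w_n=w_n-w_{n-1}$ still converge \cite{Pazy:1971,Baillon:1978}.
For a quadratic objective and convex constraints, a nonzero limit certifies primal or dual strong infeasibility.
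This was shown in \cite{Banjac:2019}, and extended by Banjac and Lygeros \cite{Banjac:2021} to general closed convex sets and to the proximal-point algorithm.
The latter paper ends by observing that a weakly infeasible problem leaves no trace in the limit.
The same is true of an unattained optimum and of a finite duality gap, and all three occur in semidefinite programming.

Much less is known about these cases.
The authors in \cite{Liu:2019} recognize weak infeasibility of a conic program from the unboundedness of a separate run in which the objective is removed.
When strong duality holds and $\dlt w_n\to0$, the running mean and the limit inferior of the objective values are optimal \cite[Lem.~5]{Ryu:2019}.
This does not give convergence of the values themselves, and the behavior under a duality gap is left there to a conjecture and to experiments.
The rate $o(n^{-1/2})$ for the last iterate in \cite{Davis:2016} requires a primal-dual solution.
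The analysis of the augmented Lagrangian method in \cite{Andrews:2025} does not, but it uses the fact that this method is an ascent method for the dual function, which the algorithms studied here are not.
For infeasible interior-point methods, limits inside the duality gap were found in \cite{Tsuchiya:2023}.

This paper determines the leading asymptotic behavior of both algorithms on finite-dimensional semialgebraic convex problems, with no assumption on feasibility, attainment, or duality.
The iterates grow like $n^\theta$ for a rational $\theta\in[0,1]$, and our main results, Theorems~\ref{thm:dr} and~\ref{thm:pp}, show that the differences and the objective values change their behavior at $\theta=\half$.
Let $P_n$ and $D_n$ be the primal and dual objective values at iteration $n$, and $p^\star$ and $d^\star$ the optimal values.
\begin{enumerate}
\item If $\theta<\half$, then $\sqrt n\,\dlt w_n\to0$, and $P_n$ and $D_n$ have a common finite limit in $[d^\star,p^\star]$.
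\item If $\theta=\half$, then $\sqrt n\,\dlt w_n$ has a nonzero limit, which certifies a duality gap. Indeed, $d^\star\le\lim P_n<\lim D_n\le p^\star$, and its norm determines $\lim(D_n-P_n)$.
\item If $\theta>\half$, then $n^{1-\theta}\dlt w_n$ has a nonzero limit. Comparing the norms of its primal and dual parts identifies a problem, primal or dual, that is infeasible.
\end{enumerate}
In particular, the differences detect weak infeasibility whenever strong duality holds, as it does for every strongly convex quadratic objective.
Without strong duality, case (i) does not exclude infeasibility.
The threshold is exact: for every rational $\theta\in\left]0,\half\right[$ we construct a problem on which the normalized Douglas-Rachford differences accumulate on a whole circle.

Our starting point is to compare the iterates with a curve given by a series in fractional powers of $n$.
This idea is due to Bewley and Kohlberg \cite{Bewley:1976}, who approximated the values of stochastic games in this way up to $O(\log n)$; see also \cite{Bolte:2015}, and \cite{Ji:2020} for a comparison of gradient descent with a regularization path.
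Some hypothesis like semialgebraicity is needed, since for general nonexpansive operators even $w_n/\norm{w_n}$ may diverge \cite{Ryu:2018}.
An approximation of the iterates does not, however, control their differences or their objective values.
The step that does is a correction of the curve into an approximate orbit with summable errors, which changes its velocity only by $O(1/n)$.

After fixing the notation, we describe the problem in Section~\ref{sec:problem}.
Section~\ref{sec:aux} treats general semialgebraic averaged operators.
Sections~\ref{sec:dra} and~\ref{sec:ppa} contain the results for the two algorithms.

\subsection{Notation}
The spaces $\Hs$, $\Hs_1$, $\Hs_2$ are finite-dimensional and Euclidean, with inner product $\ip{\cdot}{\cdot}$.
For a sequence $(w_n)$ we put $\dlt w_{n+1}\eqdef w_{n+1}-w_n$.
As in \cite{Bauschke:2017}, $f^*$, $\partial f$, and $\prox_f$ are the conjugate, subdifferential, and proximity operator of a convex function $f$, while $\iota_C$, $\sigma_C$, $N_C$, and $\rec C$ are the indicator function, support function, normal cone operator, and recession cone of a closed convex set $C$.
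An operator $T\colon\Hs\to\Hs$ is \emph{averaged} if, for $G\eqdef T-\Id$ and some $c>0$,
\begin{equation}\label{eqn:avg}
  (\forall w,w'\in\Hs)\quad \norm{Tw-Tw'}^2+c\norm{Gw-Gw'}^2\le\norm{w-w'}^2.
\end{equation}
A set is \emph{semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities.
A mapping is semialgebraic if its graph is, and an extended-valued function if its epigraph is.
A \emph{curve} is a mapping defined for all large real $t$.

\section{Problem of Interest}\label{sec:problem}
We study the problem
\begin{equation}\label{eqn:primal}
  \underset{x\in\Hs_1}{\rm minimize}\quad f(x)+g(Ax),
\end{equation}
where $A\colon\Hs_1\to\Hs_2$ is linear, and $f$ and $g$ are proper, lower semicontinuous, convex, and semialgebraic.
These assumptions are in force throughout.
The dual problem is to maximize $-f^*(-A^*y)-g^*(y)$ over $y\in\Hs_2$.
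The optimal values satisfy $d^\star\le p^\star$, and \emph{strong duality} means that $d^\star=p^\star\in[-\infty,+\infty]$.
Problem~\eqref{eqn:primal} is \emph{infeasible} if $p^\star=+\infty$, and its dual is infeasible if $d^\star=-\infty$.

The problem of \cite{Banjac:2019,Banjac:2021} has the form
\begin{equation}\label{eqn:qp}
  \underset{x\in\Hs_1}{\rm minimize}\quad \half\ip{Qx}{x}+\ip{q}{x}\qquad\text{subject to}\quad Ax\in C,
\end{equation}
with $Q$ self-adjoint and positive semidefinite, and $C$ nonempty, closed, and convex.
We assume that $C$ is semialgebraic, so that \eqref{eqn:qp} is an instance of \eqref{eqn:primal} with $g=\iota_C$.
This covers quadratic, second-order cone, and semidefinite programs with arbitrary real data.
An infeasible problem \eqref{eqn:qp} is \emph{strongly} infeasible if the range of $A$ has positive distance from $C$, and \emph{weakly} infeasible otherwise.

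\subsection{Optimality Conditions}
Both algorithms generate quadruples $(x,u,z,y)$ with
\begin{equation}\label{eqn:quad}
  u\in\partial f(x),\qquad y\in\partial g(z).
\end{equation}
The \emph{residuals} and \emph{objective values} of such a quadruple are
\begin{equation}\label{eqn:rsPD}
  r\eqdef Ax-z,\quad s\eqdef u+A^*y,\quad P\eqdef f(x)+g(z),\quad D\eqdef-f^*(u)-g^*(y).
\end{equation}
The optimality conditions read $r=0$ and $s=0$, and they imply $P=D=p^\star=d^\star$.

\subsection{Objective Values}
\begin{proposition}\label{prop:values}
Let $(x,u,z,y)$ and $(x',u',z',y')$ satisfy \eqref{eqn:quad}, and let $x^\circ\in\Hs_1$, $y^\circ\in\Hs_2$.
Then
\begin{enumerate}
\item\label{val:gap} $D-P=\ip{y}{r}-\ip{x}{s}$.
\item\label{val:sub} $P'-P\ge\ip{s}{x'-x}-\ip{y}{r'-r}$.
\item\label{val:weak} $D\le f(x^\circ)+g(Ax^\circ)-\ip{s}{x^\circ}$ and $P\ge-f^*(-A^*y^\circ)-g^*(y^\circ)-\ip{r}{y^\circ}$.
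\end{enumerate}
\end{proposition}
\begin{proof}
\ref{val:gap}: By \eqref{eqn:quad}, both sides equal $-\ip{u}{x}-\ip{y}{z}$.

\ref{val:sub}: Substitute $z=Ax-r$ and $z'=Ax'-r'$ in $P'-P\ge\ip{u}{x'-x}+\ip{y}{z'-z}$.

\ref{val:weak}: Each bound is a sum of two Fenchel-Young inequalities.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}
We use the following standard properties of semialgebraic sets; see, e.g., \cite{Bochnak:1998}.

\begin{fact}\label{fact:sa}~
\begin{enumerate}
\item A set defined by a first-order formula in semialgebraic sets is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item\label{sa:poly} A real-valued semialgebraic function $\psi$ satisfies $\Pi(\xi,\psi(\xi))=0$ for some nonzero polynomial $\Pi$.
\item For large $t$, a semialgebraic curve $h$ is the sum of a convergent Puiseux series $\sum_{j\le J}c_jt^{j/N}$, which can be differentiated term by term.
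\end{enumerate}
\end{fact}

We write $\deg h$ for the largest exponent that occurs in this series, with $\deg0=-\infty$.
Note that $\dot h$ has no term in $t^{-1}$, and that
\begin{equation}\label{eqn:bdd}
  \deg h\le0\quad\Longrightarrow\quad h(t+1)-h(t)=o(1/t).
\end{equation}

The next proposition will show that a term-by-term construction stops.
Its proof adapts the argument by which Grigoriev and Singer \cite{Grigoriev:1991} exclude accumulating exponents in series solutions of algebraic differential equations.

\begin{proposition}\label{prop:finite}
Let $a_0>a_1>\cdots$ be rational numbers with a finite limit $a$, let $b_0,b_1,\ldots\in\R^m$, and put $h_k(t)\eqdef\sum_{i<k}b_it^{a_i}$.
If $\psi\colon\left]0,+\infty\right[\times\R^m\to\R$ is semialgebraic, then $\deg\psi(t,h_k(t))$ takes only finitely many values as $k$ varies.
\end{proposition}
\begin{proof}
The span of $(b_i)_{i\ge k}$ equals a fixed subspace $V$ from some index $k_0$ on.
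Replacing $\psi$ by $(t,\xi)\mapsto\psi(t,h_{k_0}(t)+\xi)$ with $\xi\in V$, we may assume that every tail of $(b_i)$ spans $\R^m$, and that $m\ge1$.
We regard $h\eqdef\sum_{i\ge0}b_it^{a_i}$ as a vector over the field of Hahn series, that is, of formal series in which every nonempty set of occurring exponents has a largest element.
We claim that every nonzero polynomial $\Pi(t,\xi)$ satisfies
\begin{equation}\label{eqn:generic}
  \deg\Pi(t,h)>\deg\partial_\xi^\nu\Pi(t,h)+|\nu|a\qquad\text{for all multi-indices }\nu\ne0.
\end{equation}
In particular, $\Pi(t,h)\ne0$.

We use induction on the degree of $\Pi$ in $\xi$, the case of degree zero being clear.
By the induction hypothesis, $\nabla_\xi\Pi(t,h)$ has a leading term $\ell t^e$ with $\ell\ne0$, and the right-hand side of \eqref{eqn:generic} is less than $e+a$ when $|\nu|\ge2$.
It therefore suffices to show that $\deg\Pi(t,h)>e+a$.
Suppose not.
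Since $\deg(h_k-h)\le a_k\to a$, Taylor's formula at $h$ gives, for large $k$,
\[
  \deg\Big(\Pi(t,h_k)+\sum_{i\ge k}\ip{\ell}{b_i}t^{e+a_i}\Big)\le e+a.
\]
The series $\Pi(t,h_k)$ has finitely many terms, and $e+a_i>e+a$ for all $i$.
Hence $\ip{\ell}{b_i}=0$ for all large $i$, which is impossible because the tails span $\R^m$.
This proves \eqref{eqn:generic}.

Taylor's formula and \eqref{eqn:generic} now yield $\deg\Pi(t,h_k)=\deg\Pi(t,h)$ for large $k$.
By Fact~\ref{fact:sa}\ref{sa:poly}, we have $\sum_{j\in I}\Pi_j\psi^j=0$ with $I$ finite and nonempty and all polynomials $\Pi_j$ nonzero.
Put $e_j\eqdef\deg\Pi_j(t,h)$.
If $k$ is large and $d\eqdef\deg\psi(t,h_k(t))$ is finite, then the maximum of $e_j+jd$ must be attained at two indices.
Thus $d$ is one of the numbers $(e_i-e_j)/(j-i)$.
\end{proof}

In the rest of this section, $T\colon\Hs\to\Hs$ is averaged and semialgebraic, and $G\eqdef T-\Id$.
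The operator $-G$ is monotone and continuous.
By Minty's theorem, for all $a,t>0$ the mapping $a\Id-tG$ is therefore bijective, and its inverse is $(1/a)$-Lipschitz.
The \emph{regularization path} $t\mapsto(\Id-tG)^{-1}(0)$ is a semialgebraic curve of norm at most $t\norm{G0}$.
If it is bounded, then it converges to a fixed point of $T$.

We define the \emph{growth exponent} $\theta$ of $T$ to be $0$ if $T$ has a fixed point, and the degree of the regularization path otherwise.
In the latter case $\theta\in\left]0,1\right]$ is rational.
We then denote by $\bar w(t)$ the point of the path with parameter $t/\theta$, and define $\dlt w\ne0$ by
\begin{equation}\label{eqn:path}
  \bar w(t)=\theta^{-1}t^\theta\,\dlt w+o(t^\theta),\qquad G\bar w(t)=\theta t^{-1}\bar w(t)=t^{\theta-1}\dlt w+o(t^{\theta-1}).
\end{equation}

We first construct a counterpart of the curve used in \cite{Bewley:1976}.

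\begin{proposition}\label{prop:curve}
If $\theta>0$, then there is a semialgebraic curve $\phi$ with leading term $\theta^{-1}t^\theta\dlt w$ such that $T\phi(t)-\phi(t+1)=O(1/t)$.
\end{proposition}
\begin{proof}
Let $\psi(t,\cdot)$ be the distance function of the closed set $Z_t\eqdef\{(w,tGw)\mid w\in\Hs\}$.
We construct finite sums $\pi_k(t)=\sum_{i<k}c_it^{a_i}$ such that
\[
  a_k\eqdef\deg\psi\big(t,(\pi_k,t\dot\pi_k)\big)<a_{k-1},
\]
and stop as soon as $a_k\le0$.
By \eqref{eqn:path}, we can start with $a_0=\theta$ and $c_0=\dlt w/\theta$.

Suppose that $a\eqdef a_k>0$, and define a semialgebraic curve $w$ by
\[
  aw-tGw=a\pi_k-t\dot\pi_k.
\]
Some point $(w',tGw')$ of $Z_t$ is within $O(t^a)$ of $(\pi_k,t\dot\pi_k)$.
The Lipschitz continuity of $(a\Id-tG)^{-1}$ gives $w-w'=O(t^a)$, and so $h\eqdef w-\pi_k$ has degree at most $a$.
Let $c_k$ be its coefficient of $t^a$.
Since $tGw=t\dot\pi_k+ah$, we obtain
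\[
  (w,tGw)-(\pi_{k+1},t\dot\pi_{k+1})=\big(h-c_kt^a,\ a(h-c_kt^a)\big),
\]
and hence $a_{k+1}<a_k$.

Prop.~\ref{prop:finite} with $b_i=(c_i,a_ic_i)$ shows that the construction stops.
For the final sum $\pi$, there is then a semialgebraic curve $\phi$ such that $\phi-\pi$ and $tG\phi-t\dot\pi$ are bounded.
By \eqref{eqn:bdd} and $\deg\ddot\pi\le-1$, both $G\phi(t)$ and $\phi(t+1)-\phi(t)$ equal $\dot\pi(t)+O(1/t)$.
\end{proof}

Errors of order $1/n$ are too large for the critical case $\theta=\half$.
We make them summable by letting a correction of $\phi$ follow a Yosida approximation of the remaining dynamics.

\begin{proposition}\label{prop:summable}
Let $\theta>0$ and let $\phi$ be given by Prop.~\ref{prop:curve}.
There is a sequence $(\hat w_n)$, defined for large $n$, such that
\[
  \sum_n\norm{\hat w_{n+1}-T\hat w_n}<\infty,\quad G\hat w_n=\phi(n+1)-\phi(n)+O(1/n),\quad \hat w_n=\phi(n)+O(\log n).
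\]
\end{proposition}
\begin{proof}
For $t\ge t_0$, with $t_0$ large, and $\lambda>0$, put
\[
  K_t(e)\eqdef t\big(G(\phi(t)+e)-\phi(t+1)+\phi(t)\big),\qquad R_{t,\lambda}\eqdef(\Id-\lambda K_t)^{-1}.
\]
The operator $-K_t$ is monotone, $R_{t,\lambda}$ is nonexpansive, and $B\eqdef1+\sup_{t\ge t_0}\norm{K_t(0)}$ is finite.
In particular, $\norm{R_{t,\lambda}(0)}\le\lambda B$.

We first show that $R_{t,\lambda}$ varies slowly with $t$.
Let
\[
  E(t,\lambda)\eqdef\max_{\norm{\zeta}\le1/\lambda}t\,\norm{R_{t+1,\lambda}\zeta-R_{t,\lambda}\zeta}.
\]
Fix $\lambda$, choose a semialgebraic curve $\zeta(t)$ of maximizers, and put $h(t)\eqdef R_{t,\lambda}\zeta(t)$.
Both curves are bounded, so \eqref{eqn:bdd} gives
\[
  E(t,\lambda)\le t\norm{\zeta(t+1)-\zeta(t)}+t\norm{h(t+1)-h(t)}\to0.
\]
The infimum of those $t_1\ge t_0$ for which $E(\cdot,\lambda)\le\lambda^2$ on $\left[t_1,+\infty\right[$ is thus finite.
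It is a semialgebraic function of $1/\lambda$, and so grows at most polynomially.
Define $\lambda_n\eqdef j^{-4}$ for $n$ in the block $2^j\le n<2^{j+1}$, and note that the sum of $1/n$ over a block is at most $1$.
We can choose $J\ge2$ so large that, in every block with $j\ge J$,
\begin{equation}\label{eqn:J}
  E(n,\lambda_n)\le\lambda_n^2,\qquad n\lambda_n\ge1,\qquad B(j+2)\le1/\lambda_n.
\end{equation}

Starting from $N\eqdef2^J$ and $e_N\eqdef0$, define
\[
  k_n\eqdef K_n(e_n),\qquad\zeta_n\eqdef e_n-\lambda_nk_n+k_n/n,\qquad e_{n+1}\eqdef R_{n+1,\lambda_n}\zeta_n,
\]
and $\hat w_n\eqdef\phi(n)+e_n$.
Since $\zeta_n=e_{n+1}-\lambda_nk_{n+1}$, we have
\begin{equation}\label{eqn:defect}
  G\hat w_n=\phi(n+1)-\phi(n)+k_n/n,\qquad\hat w_{n+1}-T\hat w_n=\lambda_n(k_{n+1}-k_n).
\end{equation}
Put also $\tilde e_n\eqdef R_{n,\lambda_n}\zeta_n$ and $\tilde k_n\eqdef K_n(\tilde e_n)$.
Then $\tilde e_n-e_n=\lambda_n(\tilde k_n-k_n)+k_n/n$, and monotonicity yields $\ip{k_n}{\tilde k_n-k_n}\le-n\lambda_n\norm{\tilde k_n-k_n}^2$.
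As $n\lambda_n\ge1$, it follows that
\begin{equation}\label{eqn:energy}
  \norm{\tilde k_n}^2+n\lambda_n\norm{\tilde k_n-k_n}^2\le\norm{k_n}^2.
\end{equation}

We show by induction that $\norm{k_n}\le B$.
Suppose that this holds up to an index $n$ in block $j$.
From
\[
  \zeta_N=(\tfrac1N-\lambda_N)k_N,\qquad\zeta_{m+1}-\zeta_m=(\lambda_m-\lambda_{m+1}+\tfrac1{m+1})k_{m+1},
\]
we get $\norm{\zeta_n}\le B(j+2)$.
Hence \eqref{eqn:J} implies
\begin{equation}\label{eqn:drift}
  \norm{k_{n+1}-\tilde k_n}=\lambda_n^{-1}\norm{e_{n+1}-\tilde e_n}\le\lambda_n/n,
\end{equation}
and the same holds at the earlier indices.
With \eqref{eqn:energy}, this gives $\norm{k_{n+1}}\le\norm{k_N}+\sum_{m\ge N}\lambda_m/m\le B$ and completes the induction.
The second assertion now follows from \eqref{eqn:defect}, and the third from the bound on $\zeta_n$.

By \eqref{eqn:energy} and \eqref{eqn:drift}, the sum of $n\lambda_n\norm{\tilde k_n-k_n}^2$ over block $j$ is at most $B^2+2B$.
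The Cauchy-Schwarz inequality then bounds the sum of $\lambda_n\norm{\tilde k_n-k_n}$ over that block by $(B+1)j^{-2}$.
Together with \eqref{eqn:defect} and \eqref{eqn:drift}, this proves the first assertion.
\end{proof}

For $\theta=1$, parts \ref{op:pos} and \ref{op:fast} of the next theorem are the classical results of \cite{Pazy:1971,Baillon:1978}.

\begin{theorem}\label{thm:operator}
Let $T\colon\Hs\to\Hs$ be averaged and semialgebraic with growth exponent $\theta$, let $w_0\in\Hs$, and let $w_{n+1}=Tw_n$.
\begin{enumerate}
\item\label{op:pos} If $\theta>0$, then $\theta n^{-\theta}w_n\to\dlt w$.
\item\label{op:slow} If $\theta<\half$, then $\dlt w_n=o(n^{-1/2})$.
\item\label{op:fast} If $\theta\ge\half$, then $n^{1-\theta}\dlt w_n\to\dlt w$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $(\hat w_n)$ from Prop.~\ref{prop:summable} if $\theta>0$.
If $\theta=0$, let $\hat w_n$ be a fixed point of $T$, the same for all $n$, and put $\dlt w\eqdef0$.
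The errors $\eps_n\eqdef\norm{\hat w_{n+1}-T\hat w_n}$ are summable, and $d_n\eqdef\norm{w_n-\hat w_n}$ satisfies $d_{n+1}\le d_n+\eps_n$.
Hence $(d_n)$ is bounded.

\ref{op:pos}: This follows from $w_n=\phi(n)+O(\log n)$.

\ref{op:slow}: Inequality \eqref{eqn:avg} gives
\[
  c\norm{Gw_n-G\hat w_n}^2\le d_n^2-d_{n+1}^2+2d_{n+1}\eps_n,
\]
so the left-hand side is summable.
Fix $\kappa\in\left]0,1\right[$.
We can then choose indices $m=m(n)\in[\kappa n,n]$ with $\norm{Gw_m-G\hat w_m}=o(n^{-1/2})$.
Since $T$ is nonexpansive, $\norm{Gw_n}$ is nonincreasing, and therefore
\begin{equation}\label{eqn:upper}
  \norm{\dlt w_{n+1}}=\norm{Gw_n}\le\norm{Gw_m}\le\big(\norm{\dlt w}+o(1)\big)(\kappa n)^{\theta-1}+o(n^{-1/2}).
\end{equation}
This holds for every $\theta$, and for $\theta<\half$ it is the assertion.

\ref{op:fast}: Letting $\kappa\uparrow1$ in \eqref{eqn:upper} shows that $n^{1-\theta}Gw_n$ is bounded and that each of its cluster points $\xi$ satisfies $\norm{\xi}\le\norm{\dlt w}$.
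For $\kappa>1$, monotonicity of $-G$ gives
\[
  \ip{Gw_n-G\bar w(\kappa n)}{\bar w(\kappa n)-w_n}\ge0.
\]
We divide by $n^{2\theta-1}$ and use \eqref{eqn:path} and \ref{op:pos} to obtain $(\kappa^\theta-1)\ip{\xi-\kappa^{\theta-1}\dlt w}{\dlt w}\ge0$.
Cancelling $\kappa^\theta-1$ and letting $\kappa\downarrow1$ yields $\ip{\xi}{\dlt w}\ge\norm{\dlt w}^2$, so $\xi=\dlt w$.
\end{proof}

\section{Douglas-Rachford Algorithm}\label{sec:dra}
The Douglas-Rachford algorithm applies to problem~\eqref{eqn:primal} when the linear operator is the identity.
For a relaxation parameter $\alpha\in\left]0,2\right[$, it reads
\begin{subequations}\label{alg:dr}
\begin{align}
  z_n&=\prox_gw_n,&y_n&=w_n-z_n,\\
  x_n&=\prox_f(z_n-y_n),&u_n&=z_n-y_n-x_n,\\
  w_{n+1}&=w_n+\alpha(x_n-z_n).
\end{align}
\end{subequations}
A step size can be included by scaling $f$ and $g$.
The quadruple $(x_n,u_n,z_n,y_n)$ satisfies \eqref{eqn:quad}, and we define $r_n$, $s_n$, $P_n$, $D_n$ by \eqref{eqn:rsPD}.
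Note that $r_n=-s_n=\alpha^{-1}\dlt w_{n+1}$.
Averagedness of the iteration is classical \cite{Lions:1979}, and the other statements in the next fact follow from \eqref{alg:dr} and Fact~\ref{fact:sa}.

\begin{fact}\label{fact:dr}
We have $w_{n+1}=Tw_n$ for a semialgebraic averaged operator $T$.
The quadruple $(x_n,u_n,z_n,y_n)$ is a Lipschitz semialgebraic function of $w_n$, and $(r_n,s_n)$ is a linear function of $Gw_n$.
\end{fact}

Let $\theta$ be the growth exponent of $T$.
If $\theta>0$, we write $x(t),y(t),r(t),\ldots$ for the quantities associated with the point $\bar w(t)$.
They are semialgebraic curves, and by \eqref{eqn:path} and Fact~\ref{fact:dr} the limits
\begin{equation}\label{eqn:limits}
  (\dlt x,\dlt y)\eqdef\lim_{t\to\infty}\theta t^{-\theta}\big(x(t),y(t)\big),\qquad(\bar r,\bar s)\eqdef\lim_{t\to\infty}t^{1-\theta}\big(r(t),s(t)\big)
\end{equation}
exist.

\begin{proposition}\label{prop:limits}
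If $\theta>0$, then
\begin{enumerate}
\item\label{lim:pos} $\theta n^{-\theta}(x_n,y_n)\to(\dlt x,\dlt y)$.
\item\label{lim:norm} $\norm{\dlt x}^2+\norm{\dlt y}^2=\norm{\dlt w}^2$.
\item\label{lim:pair} $\ip{\dlt y}{\bar r}=\alpha^{-1}\norm{\dlt y}^2$ and $\ip{\dlt x}{\bar s}=-\alpha^{-1}\norm{\dlt x}^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{lim:pos}: By Theorem~\ref{thm:operator}\ref{op:pos}, $w_n-\bar w(n)=o(n^\theta)$. Now use the Lipschitz continuity in Fact~\ref{fact:dr}.

\ref{lim:norm}\&\ref{lim:pair}: The residuals are bounded along the path, so $\theta t^{-\theta}(z(t),u(t))\to(\dlt x,-\dlt y)$.
Hence $\dlt w=\dlt x+\dlt y$.
Apply the monotonicity of $\partial g$ to $(z(t),y(t))$ and any fixed pair in its graph, and divide by $t^{2\theta}$.
This gives $\ip{\dlt x}{\dlt y}\ge0$, and the same argument for $\partial f$ gives the reverse inequality.
Both claims follow, since $\bar r=-\bar s=\alpha^{-1}\dlt w$.
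\end{proof}

\begin{theorem}\label{thm:dr}
Let $f$ and $g$ be proper lower semicontinuous convex semialgebraic functions on $\Hs$, and run \eqref{alg:dr} from any $w_0$.
\begin{enumerate}
\item\label{dr:slow} If $\theta<\half$, then $\sqrt n\,\dlt w_n\to0$, and there is a real number $\bar P\in[d^\star,p^\star]$ such that
\[
  |P_n-\bar P|+|D_n-\bar P|=o(n^{\theta-1/2}).
\]
\item\label{dr:crit} If $\theta=\half$, then $\sqrt n\,\dlt w_n\to\dlt w\ne0$ and $\norm{\dlt x}=\norm{\dlt y}$. Moreover, $P_n$ and $D_n$ converge to real numbers $\bar P$ and $\bar D$ with
\[
  d^\star\le\bar P<\bar D\le p^\star,\qquad\bar D-\bar P=2\alpha^{-1}\norm{\dlt w}^2.
\]
\item\label{dr:fast} If $\theta>\half$, then $n^{1-\theta}\dlt w_n\to\dlt w\ne0$ and
\[
  \frac{P_n}{n^{2\theta-1}}\to\frac{(1-\theta)\norm{\dlt y}^2-\theta\norm{\dlt x}^2}{\alpha\theta(2\theta-1)},\qquad
  \frac{D_n}{n^{2\theta-1}}\to\frac{\theta\norm{\dlt y}^2-(1-\theta)\norm{\dlt x}^2}{\alpha\theta(2\theta-1)}.
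\]
The problem is infeasible if $\theta\norm{\dlt y}^2>(1-\theta)\norm{\dlt x}^2$, and its dual is infeasible if $\theta\norm{\dlt x}^2>(1-\theta)\norm{\dlt y}^2$. At least one of these inequalities holds.
\end{enumerate}
The numbers $\theta$, $\bar P$, and $\bar D$ depend neither on $w_0$ nor on $\alpha$.
For $0<\theta\le\half$, the limits of $P_n$ and $D_n$ are those of $P(t)$ and $D(t)$.
\end{theorem}
\begin{proof}
The statements on $\dlt w_n$ are contained in Theorem~\ref{thm:operator}.
Let $(P,D)$ and $(P',D')$ be the objective values associated with two points $w$ and $w'$.
Apply Prop.~\ref{prop:values}\ref{val:sub} in both directions, and then Prop.~\ref{prop:values}\ref{val:gap}.
By Fact~\ref{fact:dr}, there is a constant $L$ such that
\begin{multline}\label{eqn:compare}
  |P-P'|+|D-D'|\le L\big(1+\norm{w}+\norm{w'}\big)\norm{Gw-Gw'}\\+L\big(\norm{Gw}+\norm{Gw'}\big)\norm{w-w'}.
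\end{multline}
If $\theta=0$, then $(w_n)$ is bounded, and taking $w=w_n$ and a fixed point $w'$ proves \ref{dr:slow} with $\bar P=p^\star=d^\star$.

Let $\theta>0$.
With $w=w_n$ and $w'=\bar w(n)$, we deduce from \eqref{eqn:compare}, \eqref{eqn:path}, and Theorem~\ref{thm:operator} that
\begin{equation}\label{eqn:transfer}
  |P_n-P(n)|+|D_n-D(n)|=\begin{cases}o(n^{\theta-1/2})&\theta<\half\\o(n^{2\theta-1})&\theta\ge\half.\end{cases}
\end{equation}
It remains to compute the values along the path.
Applying Prop.~\ref{prop:values}\ref{val:sub} at $t$ and $t+\eps$, and letting $\eps\to0$ from both sides, shows that $\dot P=\ip{s}{\dot x}-\ip{y}{\dot r}$ for large $t$.
Termwise differentiation, \eqref{eqn:limits}, Prop.~\ref{prop:limits}, and Prop.~\ref{prop:values}\ref{val:gap} then give
\begin{subequations}\label{eqn:along}
\begin{align}
  \dot P(t)&=(\alpha\theta)^{-1}\big((1-\theta)\norm{\dlt y}^2-\theta\norm{\dlt x}^2+o(1)\big)\,t^{2\theta-2},\label{eqn:dP}\\
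  D(t)-P(t)&=(\alpha\theta)^{-1}\big(\norm{\dlt w}^2+o(1)\big)\,t^{2\theta-1}.\label{eqn:DP}
\end{align}
\end{subequations}

\ref{dr:slow}: By \eqref{eqn:along}, $P(t)$ and $D(t)$ are within $O(t^{2\theta-1})=o(t^{\theta-1/2})$ of a real number $\bar P$, and \eqref{eqn:transfer} transfers this to the iterates.
Since $(r_n,s_n)\to0$, Prop.~\ref{prop:values}\ref{val:weak} yields $d^\star\le\lim P_n$ and $\lim D_n\le p^\star$.

\ref{dr:crit}: The series of $\dot P$ has no term in $t^{-1}$.
Thus \eqref{eqn:dP} forces $\norm{\dlt x}=\norm{\dlt y}$ and $\deg\dot P<-1$, so that $P(t)$ has a finite limit.
The remaining claims follow from \eqref{eqn:DP}, \eqref{eqn:transfer}, and Prop.~\ref{prop:values}\ref{val:weak}.

\ref{dr:fast}: The two limits follow by integrating \eqref{eqn:dP} and using \eqref{eqn:DP} and \eqref{eqn:transfer}.
The first inequality implies $D_n\to+\infty$, and the second $P_n\to-\infty$.
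As $(r_n,s_n)$ is bounded, Prop.~\ref{prop:values}\ref{val:weak} gives $p^\star=+\infty$ and $d^\star=-\infty$, respectively.
If both inequalities failed, then adding their negations would give $(2\theta-1)\norm{\dlt w}^2\le0$, a contradiction.

Finally, the path does not involve $w_0$.
A change of $\alpha$ only rescales its parameter and leaves the fixed points of $T$ unchanged.
\end{proof}

For $\theta=1$, the two tests in \ref{dr:fast} reduce to $\dlt y\ne0$ and $\dlt x\ne0$, as in \cite{Banjac:2019,Banjac:2021}.
The next corollary replaces the limit inferior in \cite[Lem.~5]{Ryu:2019} by a limit for feasible semialgebraic problems.
It also shows that the residual rate of \cite{Davis:2016} does not need a solution to exist.

\begin{corollary}\label{cor:strong}
In the setting of Theorem~\ref{thm:dr}, the following hold:
\begin{enumerate}
\item\label{cs:feas} If $p^\star<+\infty$, then $P_n$ has a limit in $[d^\star,p^\star]$. Under strong duality, this limit is $p^\star$.
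\item\label{cs:fin} If $p^\star=d^\star$ is finite, then $\theta<\half$ and $\sqrt n\,\norm{\dlt w_n}\to0$.
\item\label{cs:inf} If $p^\star=d^\star$ is infinite, then $\theta>\half$ and $\sqrt n\,\norm{\dlt w_n}\to+\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{cs:feas}: Only the case $\theta>\half$ needs an argument. There the first test fails, so the second holds and $P_n\to-\infty=d^\star$.

\ref{cs:fin}\&\ref{cs:inf}: Strong duality excludes $\theta=\half$. The common value is finite if $\theta<\half$, and infinite if $\theta>\half$.
\end{proof}

The iteration of \cite{Banjac:2019,Banjac:2021} for problem~\eqref{eqn:qp} is \eqref{alg:dr} on $\Hs_1\times\Hs_2$.
There, $f$ is the quadratic objective restricted to the graph of $A$, and $g$ is the indicator function of $\Hs_1\times C$.
This reformulation changes neither $p^\star$ nor $d^\star$.
Writing $w_n=(w_n^1,w_n^2)$, we have $x_n=(\tilde x_n,A\tilde x_n)$, $z_n=(w^1_n,\tilde z_n)$, and $y_n=(0,\tilde y_n)$ with $\tilde y_n\in N_C\tilde z_n$.

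\begin{corollary}\label{cor:qp}
Apply this iteration to problem~\eqref{eqn:qp} with $C$ semialgebraic.
\begin{enumerate}
\item\label{qp:lim} If $\theta\ge\half$, then $n^{1-\theta}(\dlt\tilde x_n,\dlt\tilde y_n)$ has a nonzero limit $(\dlt\tilde x,\dlt\tilde y)$, and
\[
  Q\dlt\tilde x=0,\qquad A\dlt\tilde x\in\rec C,\qquad A^*\dlt\tilde y=0.
\]
If also $\theta<1$, then $\ip{q}{\dlt\tilde x}=\sigma_C(\dlt\tilde y)=0$.
\item\label{qp:pd} Let $Q$ be positive definite. If \eqref{eqn:qp} is feasible, then $\sqrt n\,\norm{\dlt\tilde y_n}\to0$. If it is weakly or strongly infeasible, then $\sqrt n\,\norm{\dlt\tilde y_n}\to+\infty$ and $\dlt\tilde y_n/\norm{\dlt\tilde y_n}$ converges.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{qp:lim}: By \eqref{alg:dr}, $\tilde x_n=w_n^1+\alpha^{-1}\dlt w^1_{n+1}$, $\tilde y_n=w^2_n-\tilde z_n$, and
\begin{align*}
  \tilde r_n&\eqdef A\tilde x_n-\tilde z_n=\alpha^{-1}\dlt w^2_{n+1},\\
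  \tilde s_n&\eqdef Q\tilde x_n+q+A^*\tilde y_n=-\alpha^{-1}(\dlt w^1_{n+1}+A^*\dlt w^2_{n+1}).
\end{align*}
Thus $(\tilde x_n,\tilde y_n)$ is a linear function of $(w_n,w_{n+1})$, and the limit exists by Theorem~\ref{thm:operator}\ref{op:fast}.
Summation shows that it equals $\lim\theta n^{-\theta}(\tilde x_n,\tilde y_n)$, which is nonzero by Prop.~\ref{prop:limits}.
Since $(\tilde r_n,\tilde s_n)$ is bounded, we have $\theta n^{-\theta}\tilde z_n\to A\dlt\tilde x\in\rec C$ and $Q\dlt\tilde x+A^*\dlt\tilde y=0$.
Monotonicity of $N_C$ gives $0\le\ip{A\dlt\tilde x}{\dlt\tilde y}=-\ip{Q\dlt\tilde x}{\dlt\tilde x}$, so $Q\dlt\tilde x=0$ and $A^*\dlt\tilde y=0$.

If $\theta<1$, then $(\tilde r_n,\tilde s_n)\to0$.
Since $\ip{\tilde y_n}{A\dlt\tilde x}\le0$, we obtain
\[
  \ip{q}{\dlt\tilde x}\ge\ip{\tilde s_n}{\dlt\tilde x}\to0,\qquad\sigma_C(\dlt\tilde y)\ge\ip{\tilde z_n}{\dlt\tilde y}=-\ip{\tilde r_n}{\dlt\tilde y}\to0.
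\]
On the other hand, $\ip{q}{\tilde x_n}+\sigma_C(\tilde y_n)\le\ip{\tilde s_n}{\tilde x_n}-\ip{\tilde r_n}{\tilde y_n}=o(n^\theta)$.
Lower semicontinuity of $\sigma_C$ yields $\ip{q}{\dlt\tilde x}+\sigma_C(\dlt\tilde y)\le0$, and so both terms vanish.

\ref{qp:pd}: The conjugate of the quadratic objective is finite everywhere, so $p^\star=d^\star>-\infty$ \cite[Cor.~31.2.1]{Rockafellar:1970}.
In the feasible case we apply Cor.~\ref{cor:strong}\ref{cs:fin}.
In the infeasible case $\theta>\half$ by Cor.~\ref{cor:strong}\ref{cs:inf}, and \ref{qp:lim} gives $\dlt\tilde x=0$ and hence $\dlt\tilde y\ne0$.
\end{proof}

\begin{example}\label{ex:three}
Let $\Hs=\R^2$ and $f=\iota_{\R\times\{0\}}$.
The equation $w=tGw$ of the regularization path becomes $y=(-\eps z_1,-z_2/\eps)$ with $\eps=1/(1+\alpha t)$.
It says that $z$ minimizes $g(z)+\eps z_1^2/2+z_2^2/(2\eps)$.
\begin{enumerate}
\item Let $g(z)=-\tau\min\{1,\sqrt{z_1z_2}\}$ for $z\ge0$ and $g(z)=+\infty$ otherwise, where $\tau>0$ plays the role of a step size. Then $p^\star=0$ and $d^\star=-\tau$. The minimizer satisfies $z_2=\eps z_1$ and $\sqrt{z_1z_2}=\min\{\tau/2,1\}$. Hence $\theta=\half$ and $\bar P/\tau=-\min\{\tau/2,1\}$. Every value strictly inside the gap of the unscaled problem is thus the limit for some step size.
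\item Let $g(z)=z_1^2/2+\iota_C(z)$ with $C=\{z\ge0\mid z_1z_2\ge1\}$. The constraints are weakly infeasible. Here $z_1$ has order $\eps^{-1/4}$ and $y_2$ has order $\eps^{-3/4}$, so $\theta=\tfrac34$ and $\dlt x=0$. Infeasibility is detected although $\dlt w_n\to0$.
\item Let $g=\iota_C$ with $C=\{z\ge0\mid z_1^2z_2\ge1\}$. Then $z_1$ and $y_2$ have order $\eps^{-1/3}$, so $\theta=\tfrac13$, while $d^\star=0$ and $p^\star=+\infty$. Without strong duality, $\theta<\half$ therefore does not certify feasibility.
\end{enumerate}
\end{example}

\subsection{Sharpness of the Threshold}
By Theorem~\ref{thm:operator}, the iterates converge in direction for every $\theta>0$.
Below $\theta=\half$, their differences need not.

\begin{proposition}\label{prop:sharp}
For every rational $\theta\in\left]0,\half\right[$, there are a proper lower semicontinuous convex semialgebraic function $g$ on $\R^3$ and a point $w_0$ with the following property.
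Iteration \eqref{alg:dr} with $f=\iota_{\R^2\times\{0\}}$ and $\alpha=1$ has growth exponent $\theta$, and the cluster points of $\dlt w_n/\norm{\dlt w_n}$ form a circle of positive radius.
\end{proposition}
\begin{proof}
Put $\beta\eqdef1/\theta-1>1$ and choose a rational $\mu$ with $0<2\mu<\beta-1$.
We write $w=(v,\eta)$ with $v=(\rho,\xi)$, and $\chi\eqdef\xi+\mathrm i\eta$.
For a small $\kappa>0$, let
\[
  F(w)\eqdef\frac{\rho^{1-\beta}}{\beta-1}+F_1(w),\qquad F_1(w)\eqdef\rho^{\mu-\beta}\xi\eta+\frac\mu2\rho^{-\beta-1}(\xi^2-\eta^2),
\]
and $\Omega\eqdef\{w\mid\rho\ge1,\ |\chi|\le\kappa\rho^{-\mu}\}$.
Implied constants below depend only on $\beta$ and $\mu$.
We claim that, for all $w,w'\in\Omega$,
\begin{equation}\label{eqn:interp}
  F(w')-F(w)-\ip{\nabla_vF(w)}{v'-v}-\partial_\eta F(w')(\eta'-\eta)\ge0.
\end{equation}
Let $m\eqdef\min\{\rho,\rho'\}$.
If $\max\{\rho,\rho'\}\le2m$, then both points lie in the box $[m,2m]\times[-\kappa m^{-\mu},\kappa m^{-\mu}]^2$.
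On this box $F$ is concave in $\eta$, and $\nabla_v^2F=\rho^{-\beta-1}(\operatorname{diag}(\beta,\mu)+O(\kappa))$ is positive definite.
Passing through the point $(v',\eta)$ gives \eqref{eqn:interp}.
If $\max\{\rho,\rho'\}>2m$, then the first term of $F$ contributes
\[
  \int_\rho^{\rho'}(\rho^{-\beta}-t^{-\beta})\,\mathrm dt\ge c_\beta\,m^{-\beta}\rho'
\]
for some $c_\beta>0$.
On $\Omega$ we have $F_1=O(\kappa^2\rho^{-\beta})$, $\partial_\rho F_1=O(\kappa^2\rho^{-\beta-1})$, and $|\partial_\xi F_1|+|\partial_\eta F_1|=O(\kappa\rho^{-\beta})$.
Hence $F_1$ contributes $O(\kappa^2m^{-\beta}\rho')$, and \eqref{eqn:interp} holds when $\kappa$ is small.

Define $z(w)\eqdef(v,-\partial_\eta F(w))$, $y(w)\eqdef(\nabla_vF(w),\eta)$, and
\[
  g(z)\eqdef\sup_{w\in\Omega}\big(F(w)-\eta\,\partial_\eta F(w)+\ip{y(w)}{z-z(w)}\big).
\]
This function is lower semicontinuous, convex, and semialgebraic.
Inequality \eqref{eqn:interp} says that, at $z=z(w')$, the supremum is attained by $w=w'$.
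Thus $g$ is proper and $y(w)\in\partial g(z(w))$ on $\Omega$.
If $w_n=z(w)+y(w)$ with $w\in\Omega$, then \eqref{alg:dr} gives $z_n=z(w)$ and $w_{n+1}=w$.
In coordinates, the equation $w_n=z(w)+y(w)$ reads
\begin{equation}\label{eqn:spiral}
  \rho_n=\rho-\rho^{-\beta}+\partial_\rho F_1(w),\qquad\chi_n=(1+\mu\rho^{-\beta-1}-\mathrm i\rho^{\mu-\beta})\chi.
\end{equation}
Suppose that $\rho_n$ is large and $\rho_n^\mu|\chi_n|\le\kappa/2$.
For $\rho\in[\rho_n,\rho_n+1]$, the second equation determines $\chi$ with $|\chi|\le|\chi_n|$, so that $w\in\Omega$.
The first equation then has a solution in this interval by the intermediate value theorem.
With $\rho=\rho_{n+1}$, we obtain $\dlt\rho_{n+1}=\rho^{-\beta}(1+O(1/\rho))$ and
\[
  \log\frac{\rho_{n+1}^\mu|\chi_{n+1}|}{\rho_n^\mu|\chi_n|}=O(\rho^{-\beta-2}+\rho^{2\mu-2\beta})=O(\rho^{-2}+\rho^{2\mu-\beta})\,\dlt\rho_{n+1},
\]
because the terms $\mu\rho^{-\beta-1}$ cancel.
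Since $2\mu-\beta<-1$, the sum of the absolute values of these increments is arbitrarily small when $\rho_0$ is large.

Choose a large $\rho_0$ and $|\chi_0|=\kappa\rho_0^{-\mu}/4$.
By induction, \eqref{eqn:spiral} describes the whole orbit, and $\rho_n^\mu|\chi_n|\to\kappa'>0$.
Moreover, $\rho_n\sim(n/\theta)^\theta$, so the growth exponent is $\theta$.
Identifying $\R^3$ with $\R\times\mathbb C$, we get from \eqref{eqn:spiral}
\[
  \rho_n^\beta\,\dlt w_n=\big(1,\ \mathrm i\kappa'\chi_n/|\chi_n|\big)+o(1).
\]
The argument of $\chi_n$ increases by steps asymptotic to $\rho_n^{\mu-\beta}$, which tend to zero and have an infinite sum.
Hence $\chi_n/|\chi_n|$ accumulates at every point of the unit circle.
\end{proof}

\section{Proximal-Point Algorithm}\label{sec:ppa}
We return to problem~\eqref{eqn:primal} with a general operator $A$.
Its primal-dual solutions are the zeros of the maximally monotone operator
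\[
  \mathcal M(x,y)\eqdef\big(\partial f(x)+A^*y\big)\times\big(\partial g^*(y)-Ax\big).
\]
For $\gamma>0$, the proximal-point algorithm \cite{Rockafellar:1976} reads
\begin{equation}\label{alg:pp}
  w_{n+1}=(x_n,y_n)\eqdef Tw_n,\qquad T\eqdef(\Id+\gamma\mathcal M)^{-1}.
\end{equation}
For problem~\eqref{eqn:qp}, this is the iteration of \cite[\S5]{Banjac:2021} with the index of $(x_n,y_n)$ shifted by one.
By \eqref{alg:pp}, there are unique $u_n\in\partial f(x_n)$ and $z_n\in\partial g^*(y_n)$ for which the residuals \eqref{eqn:rsPD} satisfy
\begin{equation}\label{eqn:pp:res}
  Gw_n=\dlt w_{n+1}=\gamma(-s_n,r_n).
\end{equation}
The resolvent $T$ is averaged and semialgebraic, so Fact~\ref{fact:dr} holds for this iteration too.
We define $\theta$ and the limits \eqref{eqn:limits} as before.

\begin{theorem}\label{thm:pp}
Under the assumptions of Section~\ref{sec:problem}, Theorem~\ref{thm:dr} and Cor.~\ref{cor:strong} hold for iteration \eqref{alg:pp} with $\gamma$ in place of $\alpha$, and Cor.~\ref{cor:qp} holds with $(\tilde x_n,\tilde y_n)=(x_n,y_n)$.
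If $0<\theta\le\half$, then
\[
  \lim_{n\to\infty}P_n=\lim_{\eps\downarrow0}\big(f(x_\eps)+g(z_\eps)\big),
\]
where $(x_\eps,z_\eps)$ is the minimizer of
\begin{equation}\label{eqn:reg}
  f(x)+g(z)+\frac\eps2\norm{x}^2+\frac1{2\eps}\norm{Ax-z}^2.
\end{equation}
\end{theorem}
\begin{proof}
Let $\theta>0$.
Since $(x(t),y(t))=\bar w(t)+G\bar w(t)$, we have $(\dlt x,\dlt y)=\dlt w$, and \eqref{eqn:pp:res} gives $\bar r=\gamma^{-1}\dlt y$ and $\bar s=-\gamma^{-1}\dlt x$.
Hence Prop.~\ref{prop:limits} holds with $\gamma$ in place of $\alpha$.
Apart from its last paragraph, the proof of Theorem~\ref{thm:dr} uses the iteration only through Fact~\ref{fact:dr} and Prop.~\ref{prop:limits}, so it applies unchanged, as does the proof of Cor.~\ref{cor:strong}.
The proof of Cor.~\ref{cor:qp} also requires $(x_n,y_n)$ to be linear in $(w_n,w_{n+1})$ and the residuals to be linear in $\dlt w_{n+1}$.
These are \eqref{alg:pp} and \eqref{eqn:pp:res}.

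Finally, $w=tGw$ is equivalent to $(x,y)=(t+1)Gw$, that is, to $s=-\eps x$ and $r=\eps y$ with $\eps=1/(\gamma(t+1))$.
These are the optimality conditions for \eqref{eqn:reg}.
This proves the formula for the limit.
It also shows that $\theta$, $\bar P$, and $\bar D$ do not depend on $\gamma$, since neither \eqref{eqn:reg} nor the fixed points of $T$ do.
\end{proof}

\begin{remark}
The criteria above are asymptotic, and we give no bound on the number of iterations after which the limits become visible.
The proofs use semialgebraicity and so do not cover the exponential cone.
The example in Prop.~\ref{prop:sharp} is of the form \eqref{eqn:primal}, and we do not know whether the same oscillation occurs for a semidefinite program.
\end{remark}

\end{document}
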